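# The limits of Sobolev acceleration for smooth neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

*Sobolev training* fits a network to the derivatives of a target as well as to its values. Oh, Lyu and Son attribute its speed to a better conditioned Hessian. We determine how large this improvement can be for two-layer student–teacher networks with Gaussian inputs, bounded weights, and the three smooth activations of their experiments. With at most $K$ nodes and derivatives up to order $s$, the largest factor by which the condition number at the teacher can fall is $\Theta(K^s)$ for Sine and GeLU and $\Theta(K^{2s})$ for Tanh, uniformly in the dimension $d\ge2$. The upper bounds follow from a sharp Markov inequality for networks that needs no separation between nodes and no bound on the output weights. The lower bounds are attained by explicit teachers.

## 1 Introduction

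In distillation and scientific computing, the derivatives of a target are often available together with its values. Sobolev training [1] uses them by replacing the $L^2$ loss with an $H^s$ loss, and it often converges faster. This effect is called *Sobolev acceleration*.

Oh, Lyu and Son [2] explain it through conditioning: the derivative terms lift the bottom of the Hessian spectrum more than the top. They compare condition numbers for one ReLU node, and report a doubled linearized rate for orthonormal teachers. Their experiments also show acceleration for GeLU, Tanh and Sine, which their theorems do not cover.

How large can the improvement be for a general teacher? It is not clear that it is bounded at all. When teacher nodes approach one another, the Hessians of both losses become singular, and their smallest eigenvalues may vanish at different rates. This happens with two nodes for the ReLU$^2$ activation studied in [2].

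Our main finding is that *for Sine, GeLU and Tanh, each order of derivative is worth at most a fixed power of the width, however the nodes are arranged, and this power is attained.*

- We prove that the best conditioning gain has order $K^s$ for Sine and GeLU and $K^{2s}$ for Tanh (Theorem 2.5).
- We prove a sharp, dimension-free inequality between the $H^s$ and $L^2$ norms of a network (Theorem 2.7). It compares the two losses at all bounded weights, and the two Hessians at the teacher in every direction (Corollary 2.8).
- We construct teachers with gain at least $cK^s$ for every smooth non-polynomial activation of moderate growth, and $cK^{2s}$ for Tanh (Theorem 2.9).
- We show that analyticity alone implies no bound on the growth of the gain (Appendix A).

### 1.1 Related works

Besides [2], Sobolev training has been analyzed for heavily overparameterized networks [3] and random features [4]. These works do not bound the gain over all teachers of a given width.

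An inequality bounding derivatives by function values is called a Markov, Bernstein or inverse inequality. The closest one for networks is due to Mao, Shi and Zhou [5]. It concerns ReLU$^k$ networks in Gaussian Sobolev spaces. Its constant grows as a power of the inverse separation of the nodes, and they show that this dependence is sharp. Mhaskar's inequality for Gaussian networks [6] also depends on separation.

In one variable, separation-free inequalities are known for exponential sums [7, 8], which include Sine networks, and for shifted Gaussians [9]. Dimension-free Gaussian inequalities are known for polynomials [10]. We know of no earlier sharp inequality for the networks considered here that is free of both separation and dimension.

Two established ideas enter our proofs. The passage from initial Taylor coefficients to growth in the complex plane comes from Turán's method and the theory of Bernstein classes [11, 12]. The Vandermonde change of variables for coalescing nodes is familiar from flat limits of kernel matrices [13].

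## 2 Theoretical results on the limits of Sobolev acceleration

### 2.1 Problem setup

We use the model of [2] with a general activation. Throughout, $|\cdot|$ is the Euclidean or Frobenius norm.

**Assumption 2.1** (Student–teacher setting). The target is $g(\cdot;w^*)$, where $|w_j^*|\le R$ for all $j$ and $R>0$ is fixed.

**Assumption 2.2** (Two-layer network). $g(x;w)=\sum_{j=1}^K\sigma(w_j^\top x)$ with $w_j\in\mathbb R^d$.

**Assumption 2.3** (Gaussian population). $x\sim N(0,I_d)$.

For an integer $s\ge0$, set
$$\|h\|_s^2=\sum_{i=0}^s\mathbb E|\nabla_x^ih(x)|^2,\qquad \|h\|=\|h\|_0,\qquad \mathcal H_s(w)=\tfrac12\|g(\cdot;w)-g(\cdot;w^*)\|_s^2 .$$
The $L^2$ loss is $\mathcal L=\mathcal H_0$, and the first-derivative term is $\mathcal J=\mathcal H_1-\mathcal H_0$. The residual vanishes at the teacher, so the Hessian $A_s=\nabla^2\mathcal H_s(w^*)$ is given by
$$\xi^\top A_s\xi=\|h_\xi\|_s^2,\qquad h_\xi(x)=\sum_{j=1}^K(\xi_j^\top x)\,\sigma'(w_j^{*\top}x).\tag{1}$$

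Write $\kappa=\lambda_{\max}/\lambda_{\min}$. Near a nondegenerate minimizer, gradient descent with the best constant stepsize has contraction factor $(\kappa-1)/(\kappa+1)$. We therefore measure the best possible acceleration by
$$\Gamma_s(K)=\sup\frac{\kappa(A_0)}{\kappa(A_s)}.$$
The supremum is over all teachers with at most $K$ nodes that satisfy Assumption 2.1 and have $A_0$ nonsingular. Below, $s\ge1$, and the positive constants $c,C$ depend only on $\sigma$, $R$ and $s$.

**Remark 2.4** (ReLU). For ReLU itself, the population Hessian $A_1$ need not exist. With one node and unit vectors $w,w^*$ at angle $\theta$, we have $\mathcal J=\frac12-\frac{\pi-\theta}{2\pi}\cos\theta=\frac{\theta}{2\pi}+O(\theta^2)$, which is not differentiable at $w^*$. We therefore work with smoother activations.

### 2.2 Exact order of the best conditioning gain

GeLU is $t\Phi(t)$, where $\Phi$ is the standard normal distribution function. Put
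$$\nu=1\ \text{ for Sine and GeLU},\qquad \nu=2\ \text{ for Tanh}.$$

**Theorem 2.5** (The limit of Sobolev acceleration). *Under Assumptions 2.1–2.3, let $\sigma$ be Sine, GeLU or Tanh. For all $K\ge1$ and $d\ge2$,*
$$cK^{\nu s}\le\Gamma_s(K)\le CK^{\nu s}.$$

The upper bound is contained in Corollary 2.8 and the lower bound in Theorem 2.9. All proofs are in the appendices.

**Remark 2.6** (The activation matters). For ReLU$^2$, $\Gamma_1(2)=\infty$. There are also entire activations for which $\Gamma_1(K)$ grows faster than any prescribed sequence. See Proposition A.2.

### 2.3 A Markov inequality for two-layer networks

**Theorem 2.7** (Markov inequality). *Let $\sigma$ be Sine, GeLU or Tanh. Let $h(x)=\sum_{j=1}^na_j\sigma(w_j^\top x)$ with arbitrary $a_j\in\mathbb R$ and $|w_j|\le R$. In every dimension,*
$$\|h\|_s^2\le Cn^{\nu s}\|h\|^2 .$$

The difficulty is cancellation: $\|h\|$ can be arbitrarily small compared with the coefficients $a_j$. We show that the size of $h$ on suitable complex sets is nevertheless at most $e^{Cn}\|h\|$. For Sine and GeLU, this forces exponential decay of the Hermite expansion beyond degree $Cn$. For Tanh, we first remove the poles along lines, and the exponent doubles.

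**Corollary 2.8** (Comparison of the optimization landscapes). *Under Assumptions 2.1–2.3, the following hold for these three activations and every teacher.*

1. *If $|w_j|\le R$ for all $j$, then $\mathcal L(w)\le\mathcal H_s(w)\le CK^{\nu s}\mathcal L(w)$.*
2. *We have $A_0\preceq A_s\preceq CK^{\nu s}A_0$ and $cK\le\lambda_{\max}(A_0)\le\lambda_{\max}(A_s)\le CK$. Hence, if $A_0$ is nonsingular,*
$$c\le\kappa(A_0)/\kappa(A_s)\le CK^{\nu s}.$$
3. *If $A_0$ is nonsingular, then $\kappa\big(\nabla^2(\mathcal L+\beta\mathcal J)(w^*)\big)\ge c\,\kappa(A_1)$ for every $\beta\ge0$.*

Part 2 confirms, at every width, that the top eigenvalue changes only by a constant factor, as proposed in [2]. Part 3 shows that tuning the weight of the derivative term gains at most another constant.

### 2.4 Teachers that attain the limit

**Theorem 2.9** (Coalescing teachers). *Under Assumptions 2.1–2.3, let $d\ge2$. Let $\sigma\in C^\infty(\mathbb R)$ be a non-polynomial function whose derivatives each have at most polynomial growth. Then $\Gamma_s(K)\ge cK^s$. For Tanh, $\Gamma_s(K)\ge cK^{2s}$. Both bounds are attained, for a suitable $k\le K$ and all small $\epsilon>0$, by*
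$$w_j^*=\tfrac R2(e_1+\epsilon j\,e_2),\qquad j=1,\dots,k.\tag{2}$$

Since the upper bound on $\Gamma_s$ is derived from Theorem 2.7, the exponents in that theorem are also optimal for every $d\ge2$.

## 3 Conclusion

For Sine, GeLU and Tanh, Sobolev training can improve the condition number by far more than a constant, but only by a power of the width, which we have determined. In particular, at fixed width and order, a family of teachers whose $L^2$ condition numbers diverge has Sobolev condition numbers that diverge at the same rate.

The result concerns the largest gain in local conditioning. The teachers (2) are poorly conditioned for both losses, and we make no claim about typical teachers or training from a distant initialization. Biases, depth and the optimal dependence on $R$ remain open.

## A Sobolev training without a polynomial limit

We begin with two tools that are also used for Theorem 2.9. If $u$ is a polynomial of degree less than $D$ in $x_i$, with coefficients depending on the other variables, then the three-term Hermite recurrence gives
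$$\|x_iu\|\le2\sqrt D\,\|u\|.\tag{3}$$

**Lemma A.1.** *Consider teachers with $k$ nodes depending on $\epsilon\to0$. Suppose that an invertible linear change of variables $\xi\mapsto b=(b_1,\dots,b_k)\in(\mathbb R^d)^k$ gives*
$$\|h_\xi-u_b\|_s=O(\epsilon|b|),\qquad \epsilon^q\xi_j=v_jb_k+O(\epsilon|b|).$$
*Here the exponent $q$, the nonzero vector $v\in\mathbb R^k$ and the injective linear map $b\mapsto u_b$ do not depend on $\epsilon$. Then*
$$\frac{\lambda_{\min}(A_s)}{\lambda_{\min}(A_0)}\longrightarrow\frac{\delta_{k,s}^2}{\delta_{k,0}^2},\qquad\text{where }\ \delta_{k,s}=\min_{b:\,|b_k|=1}\|u_b\|_s .$$

*Proof.* By (1) and uniform convergence on the sphere $|b|=1$,
$$\frac{\epsilon^{2q}}{\lambda_{\min}(A_s)}=\max_{|b|=1}\frac{|\epsilon^q\xi|^2}{\|h_\xi\|_s^2}\longrightarrow\max_{|b|=1}\frac{|v|^2|b_k|^2}{\|u_b\|_s^2}=\frac{|v|^2}{\delta_{k,s}^2}.$$
The same holds with $0$ in place of $s$. ∎

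**Proposition A.2.** *Let $d\ge2$.*

1. *If $\sigma(t)=\max(0,t)^2$, then $\Gamma_1(2)=\infty$.*
2. *If $\sigma(t)=\sum_{i\ge1}t^{m_i}/m_i!$ with integers $1=m_1<m_2<\cdots$, then $\Gamma_1(K)\ge(m_K-1)^2/(8m_K)$.*

*Proof.* (1) The map $w\mapsto\sigma(w^\top\cdot)$ is continuously differentiable in $\|\cdot\|_1$ for $w\ne0$, so formula (1) holds. Take $w_\pm^*=\frac R2(e_1\pm\epsilon e_2)$ with $\epsilon\le1/2$.

For $\xi_\pm=\pm(e_1\mp\epsilon e_2)$, the function $h_\xi$ is supported on $|x_1|\le\epsilon|x_2|$ and is bounded there by $R\epsilon^2x_2^2$. Hence $\lambda_{\min}(A_0)\le C\epsilon^5$.

Now let $\xi$ be arbitrary. On $\{|x_1|<\epsilon,\ 1\le x_2\le2\}$ only the node $+$ is active. There $\nabla h_\xi$ is affine in $x_1$, with slope $R[\xi_++\xi_{+,1}(e_1+\epsilon e_2)]$ of norm at least $R|\xi_+|/2$. This region contributes at least $c\epsilon^3|\xi_+|^2$ to $\|h_\xi\|_1^2$. Its reflection in $x_2$ contributes at least $c\epsilon^3|\xi_-|^2$.

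Thus $\lambda_{\min}(A_1)\ge c\epsilon^3$, and $A_0$, which has the same kernel as $A_1$, is nonsingular. Both top eigenvalues have order one, so the gain is at least $c\epsilon^{-2}$.

(2) Take $w_j^*=\epsilon je_1$ and set
$$b_i=\frac{\epsilon^{m_i-1}}{(m_i-1)!}\sum_{j=1}^Kj^{m_i-1}\xi_j,\qquad u_b=\sum_{i=1}^K(b_i^\top x)\,x_1^{m_i-1}.$$
The generalized Vandermonde matrix $(j^{m_i-1})$ is invertible, and all derivatives of $\sigma$ are bounded by $e^{|t|}$. So Lemma A.1 applies with $q=m_K-1$.

The operator $x_1\partial_1$ preserves the family $\{u_b\}$ and multiplies each coordinate of $b_K$ by $m_K$ or $m_K-1$. Applying it to a minimizer for $\delta_{K,1}$ and using (3) gives $(m_K-1)\delta_{K,0}\le2\sqrt{m_K}\,\delta_{K,1}$. Finally, $\lambda_{\max}(A_0)\to K$ and $\lambda_{\max}(A_1)\to2K$. ∎

## B Proof of theorems

### B.1 Preliminaries for Theorem 2.7

The norms are rotation invariant and unaffected by variables on which $h$ does not depend. We may therefore assume that **$d=n$**. We also assume $R\ge1$ and $h\ne0$. In B.1–B.3,
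$$X\lesssim Y\quad\text{means}\quad X\le e^{Cn}Y .$$

Comparing Gaussian densities gives, for $0<t\le1$,
$$\|f(t\,\cdot)\|\le t^{-n/2}\|f\|,\qquad \mathbb E\big[e^{|x|^2/4}|f(x)|^2\big]=2^{n/2}\|f(\sqrt2\,\cdot)\|^2.\tag{4}$$
Let $h_m$ be the component of $h$ of Hermite degree $m$, and write $(m)_i=m(m-1)\cdots(m-i+1)$. Then
$$\|h\|_s^2=\sum_m\sum_{i\le s}(m)_i\|h_m\|^2\le\sum_m(1+m)^s\|h_m\|^2.\tag{5}$$

We use the two-constants theorem [14] for a bounded holomorphic function $F$ with values in a Hilbert space, for which $\log\|F\|$ is subharmonic. It states that if $\|F\|\le M$ on a domain and $\|F\|\le M'\le M$ on part of the boundary, then $\|F(\zeta)\|\le M^{1-a}M'^{\,a}$. Here $a$ is the harmonic measure of that part at $\zeta$.

**Lemma B.1.** *Fix a nondegenerate closed interval $I\subset[-1,1]$. There are $C>0$ and $\vartheta\in(0,1)$, depending only on $I$, such that the following hold for Hilbert-valued $F$.*

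1. *If $F$ is holomorphic near $\{|\zeta|\le2\}$ and $\|F\|\le M$ on that disc, then*
$$\max_{|\zeta|\le1}\|F(\zeta)\|\le CM^{1-\vartheta}\|F\|_{L^2(I)}^{\vartheta}.$$
2. *If $F$ is a polynomial of degree at most $D$, then for all $\zeta\in\mathbb C$,*
$$\|F(\zeta)\|\le C^{D+1}(1+|\zeta|)^D\|F\|_{L^2(I)}.$$

*Proof.* Let $M_I=\max_I\|F\|$. Cauchy's estimate gives $\|F'\|\le M$ on $I$. Thus $\|F\|\ge M_I/2$ on a subinterval of length $|I|M_I/(4M)$, so $M_I^3\le CM\|F\|_{L^2(I)}^2$. The harmonic measure of $I$ in $\{|\zeta|<2\}\setminus I$ is bounded below on the unit disc. This proves part 1.

For part 2, let $M_1=\max_{|\zeta|\le1}\|F\|$. The maximum principle gives $\|F(\zeta)\|\le\max(1,|\zeta|)^DM_1$. Apply part 1 with $M=2^DM_1$ and solve for $M_1$. ∎

### B.2 Proof of Theorem 2.7 for Sine and GeLU

A GeLU network is the sum of a linear function and an even network with activation $t\Phi(t)-t/2$. The two parts are orthogonal in every $\|\cdot\|_s$, and linear functions satisfy $\|f\|_s^2=2\|f\|^2$. We may therefore discard the linear part.

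In both cases the activation is now $t^p\psi(t^2)$ with $\psi$ entire. For Sine, $p=1$, and induction with integration by parts gives
$$\psi^{(k)}(t^2)=\frac{(-1)^k}{4^kk!}\int_0^1(1-v^2)^k\cos(tv)\,dv.$$
For GeLU, $p=2$ and
$$\psi^{(k)}(t^2)=\frac1{\sqrt{2\pi}}\int_0^1\Big(-\frac{v^2}2\Big)^ke^{-t^2v^2/2}\,dv .$$
In both cases the numbers $c_k=|\psi^{(k)}(0)|$ are positive and nonincreasing, and
$$|\psi^{(k)}(t^2)|\le c_k\,e^{(\operatorname{Im}t)^2/2}\qquad(t\in\mathbb C).\tag{6}$$

**Step 1: a polynomial majorant.** For $x\in\mathbb C^n$, put $z_j=w_j^\top x$ and
$$Q_k(x)=\frac{c_k}{k!}\sum_{j=1}^na_jz_j^p\prod_{i=1}^k(z_j^2-z_i^2),\qquad0\le k<n .$$
Each $Q_k$ is a homogeneous polynomial of degree $2k+p\le2n$. Newton interpolation of $\psi$ at $z_1^2,\dots,z_n^2$ gives
$$h(x)=\sum_{k<n}\frac{k!}{c_k}\,\psi[z_1^2,\dots,z_{k+1}^2]\,Q_k(x).$$
By the Hermite–Genocchi formula, $k!\,|\psi[z_1^2,\dots,z_{k+1}^2]|$ is at most the maximum of $|\psi^{(k)}|$ on the convex hull of the nodes. The quantity $2(\operatorname{Im}t)^2=|t^2|-\operatorname{Re}t^2$ is convex in $t^2$. Hence (6) gives
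$$|h(x)|\le e^{R^2|\operatorname{Im}x|^2/2}\sum_{k<n}|Q_k(x)|.\tag{7}$$

**Step 2: $\|Q_k\|\lesssim\|h\|$.** Fix a real $x$ with $|x|=\sqrt n$. Let $F(\zeta)=h(\zeta x)$ and $M_1=\max_{|\zeta|\le1}|F|$. Cauchy's estimate for the coefficient of $\zeta^{2l+p}$ gives
$$\Big|\sum_ja_jz_j^{2l+p}\Big|\le M_1\,l!/c_l .$$
Expand the product defining $Q_k$ and use $z_i^2\le R^2n$:
$$|Q_k(x)|\le\frac{c_k}{k!}\sum_{l\le k}\binom kl(R^2n)^{k-l}\frac{l!}{c_l}M_1\le e^{R^2n}M_1 .$$
By (7) and homogeneity, $\max_{|\zeta|\le2}|F|\lesssim M_1$. Lemma B.1(1) then gives $M_1\lesssim\|F\|_{L^2[1/2,1]}$, so
$$Q_k(x)^2\lesssim\int_{1/2}^1h(tx)^2\,dt .$$

Average this over the sphere of radius $\sqrt n$. For Gaussian $x$, the density of $|x|/\sqrt n$ is proportional to $t^{n-1}e^{-nt^2/2}$ and is at least $e^{-Cn}$ on $[1/2,1]$. So the right side averages to $\lesssim\|h\|^2$. By homogeneity, $\|Q_k\|^2$ is the average of the left side times $\mathbb E(|x|^2/n)^{2k+p}\le5^{2n}$. This proves the claim.

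**Step 3: complex inputs.** Let $x,y$ be independent standard Gaussians. The map $\zeta\mapsto Q_k(x+\zeta y)$ is a polynomial with values in $L^2(x,y)$. Its norm at real $\zeta$ is $(1+\zeta^2)^{k+p/2}\|Q_k\|$. By Lemma B.1(2) and Step 2, its norm is $\lesssim\|h\|$ for all complex $|\zeta|\le1$.

Set $\beta=1/(2R)$ and $\alpha=\sqrt{1+\beta^2}$. Using (7), then (4) in the variable $y$, and then homogeneity,
$$\mathbb E|h(\alpha x+i\beta y)|^2\le n\,2^{n/2}\sum_{k<n}\mathbb E|Q_k(\alpha x+i\sqrt2\beta y)|^2\lesssim\|h\|^2.\tag{8}$$

**Step 4: Hermite decay.** For $t\in\mathbb R^n$, consider $\varphi\mapsto\mathbb Eh(t+x\cos\varphi+y\sin\varphi)$. By (7), it is holomorphic in the strip $R|\sinh\operatorname{Im}\varphi|<1$. It is constant for real $\varphi$, hence constant. In particular, $\mathbb Eh(t+\alpha x+i\beta y)=\mathbb Eh(t+x)$.

Thus $f(x)=\mathbb E_yh(\alpha x+i\beta y)$ satisfies $\mathbb Ef(x+t)=\mathbb Eh(x+\alpha t)$. The function $t\mapsto\mathbb Ef(x+t)$ is the generating function of the Hermite coefficients of $f$, so $f_m=\alpha^mh_m$. Jensen's inequality and (8) give
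$$\sum_m\alpha^{2m}\|h_m\|^2\le e^{C_1n}\|h\|^2$$
for some $C_1=C_1(R)$.

Let $m_0=C_1n/\log\alpha$. For $m>m_0$ we have $(1+m)^s\le C\alpha^m\le C\alpha^{2m-m_0}$. Splitting (5) at $m_0$ yields
$$\|h\|_s^2\le\big((1+m_0)^s+C\big)\|h\|^2\le Cn^s\|h\|^2 .$$
∎

### B.3 Proof of Theorem 2.7 for Tanh

Put $\omega=\pi/2$ and $z_j=w_j^\top x$. The index $\ell$ runs over odd positive integers. The expansion $\tanh z=\sum_\ell2z/(z^2+\omega^2\ell^2)$ gives
$$h=\sum_\ell r_\ell,\qquad r_\ell(x)=\frac1\ell\,r\Big(\frac x\ell\Big),\qquad r(x)=\sum_j\frac{2a_jz_j}{z_j^2+\omega^2}.$$
Define
$$S=\sup_{0<t\le1}t^{-1/2}\|r(t\,\cdot)\|.$$
Since $r$ is Lipschitz and vanishes at $0$, the supremum is finite and attained at some $t_0\in(0,1]$. It is positive because $h\ne0$. For $0<t\le1$,
$$\|r_\ell(t\,\cdot)\|\le\ell^{-3/2}\sqrt t\,S,\qquad\sum_{\ell\ge3}\ell^{-3/2}\le\frac12\int_2^\infty u^{-3/2}\,du<\frac34 .\tag{9}$$

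**Step 1: $S\lesssim\|h(t_0\,\cdot)\|$.** By (9), $\|h(t_0\,\cdot)\|\ge\sqrt{t_0}\,S/4$. It remains to show that $t_0\ge e^{-Cn}$.

Write $r=P/q$, where $q=\prod_j(1+z_j^2/\omega^2)$, $\deg P<2n$ and $P(0)=0$. We have $1\le q(x)\le e^{nR^2|x|^2}$. Set $u=1/(4R\sqrt n)$, and apply Lemma B.1(2) to $\zeta\mapsto P(\zeta ux)/\zeta$. For $0<t\le u$ this gives
$$r(tx)^2\le P(tx)^2\lesssim t^2\int_{1/2}^1P(vux)^2\,dv\le t^2e^{|x|^2/4}\int_{1/2}^1r(vux)^2\,dv .$$
Taking expectations and using (4) gives $\|r(t\,\cdot)\|\lesssim tS$. So either $t_0>u$ or $\sqrt{t_0}\,S\lesssim t_0S$. In both cases $t_0\ge e^{-Cn}$.

**Step 2: removing the poles on a line.** For $y\in\mathbb R^n$, put $\mu_j=w_j^\top y$. Call $y$ *admissible* if $\sum_j\mu_j^2\le4R^2n$, which implies $\sum_j|\mu_j|\le2Rn$. For real $x$ and admissible $y$, define
$$E_{x,y}(\zeta)=\prod_j\frac{\cosh(z_j+\zeta\mu_j)}{\cosh z_j},\qquad B(x,y)=\sum_\ell\Big(\int_0^{1/2}r_\ell(x+vy)^2\,dv\Big)^{1/2}.$$
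For real $\zeta$ we have $|\log E_{x,y}(\zeta)|\le2Rn|\zeta|$. The function $h(x+\zeta y)E_{x,y}(\zeta)$ is entire, and we claim that
$$|h(x+\zeta y)E_{x,y}(\zeta)|\le e^{Cn(1+|\zeta|)}B(x,y)\qquad(\zeta\in\mathbb C).\tag{10}$$

To prove this, let
$$q_\ell(\zeta)=\prod_j\frac{(z_j+\zeta\mu_j)^2+\omega^2\ell^2}{z_j^2+\omega^2\ell^2}.$$
The function $\log(z^2+\omega^2\ell^2)$ is 1-Lipschitz on $\mathbb R$, so $q_\ell\le e^{Rn}$ on $[0,1/2]$. Moreover, $r_\ell(x+\zeta y)q_\ell(\zeta)$ is a polynomial in $\zeta$ of degree at most $2n$. By Lemma B.1(2), its modulus is at most $e^{Cn(1+|\zeta|)}$ times the $\ell$-th term of $B(x,y)$.

It now suffices to bound $|E_{x,y}/q_\ell|$ by $e^{Cn(1+|\zeta|)}$, uniformly in $\ell$. This follows from
$$\left|\frac{\cosh(z+\eta)}{\cosh z}\cdot\frac{z^2+\omega^2\ell^2}{(z+\eta)^2+\omega^2\ell^2}\right|\le e^{3|\eta|+6}\qquad(z\in\mathbb R,\ \eta\in\mathbb C).$$
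Indeed, if both distances $|z+\eta\mp i\omega\ell|$ are at least $1$, the left side is at most $e^{|\eta|}(1+|\eta|)^2\le e^{3|\eta|}$. The expression is entire in $\eta$, so the maximum principle gives the bound in the two remaining unit discs, which are disjoint. This proves (10).

**Step 3: $S\lesssim\|h\|$.** If $t_0\ge1/2$, this follows from Step 1 and (4). Otherwise, let $x,y$ be independent standard Gaussians. By Markov's probability inequality, $y$ is admissible with probability at least $3/4$. Consider
$$F(\zeta)=\mathbf 1_{\{y\text{ admissible}\}}\,h(t_0x+\zeta y)\,E_{t_0x,y}(\zeta)\in L^2(x,y).$$

For $v\in[0,1/2]$, the vector $t_0x+vy$ has the law of $tx$, where $t=\sqrt{t_0^2+v^2}\le1$. By (9) and Minkowski's inequality, $B(t_0x,y)$ has $L^2$ norm at most $2S$. Hence (10) shows that $F$ is entire, with $\|F\|\lesssim S$ for $|\zeta|\le2$.

For $v\in[1/4,1/2]$ we have $t\ge1/4$, so (4) gives $\|F(v)\|\lesssim\|h\|$. Step 1 and Lemma B.1(1) now yield
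$$S\lesssim\|F(0)\|\lesssim S^{1-\vartheta}\|h\|^\vartheta,$$
which proves the claim.

**Step 4: derivatives in a balanced basis.** Choose an orthonormal basis in which $\sum_jw_jw_j^\top$ has constant diagonal. To construct it, pick a unit vector whose Rayleigh quotient equals the mean eigenvalue, and repeat on its orthogonal complement. Since $d=n$, each diagonal entry is at most $R^2$.

Fix a basis vector $e_i$ and put $y=\sqrt n\,e_i$. Then $\sum_j\mu_j^2\le R^2n$ and $\sum_j|\mu_j|\le Rn$. Write the Gaussian vector as $x=x'+\tau y$, where $x'\perp e_i$ and $\tau\sim N(0,1/n)$ are independent. Define
$$W_x(\zeta)=\Big[E_{x,y}(\zeta)\exp\Big(-\zeta\sum_j\mu_j\tanh z_j-\frac{\zeta^2}2\sum_j\mu_j^2\Big)\Big]\exp\Big(-\frac{n\tau\zeta}2-\frac{n\zeta^2}4\Big)$$
and $G(\zeta)=h(x+\zeta y)W_x(\zeta)$, viewed as an element of $L^2(x)$.

For real $\zeta$, the bracket is at most $1$, because $(\log\cosh)''\le1$. The square of the last factor is the ratio of the Gaussian densities at $x+\zeta y$ and $x$. Therefore
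$$\|G(\zeta)\|\le\|h\|\qquad(\zeta\in\mathbb R).\tag{11}$$

For complex $\zeta$, use $E_{x,y}(\zeta)=E_{x',y}(\tau+\zeta)/E_{x',y}(\tau)$ and (10) to get the pointwise bound
$$|G(\zeta)|\le e^{Cn(1+|\tau|)}B(x',y)\qquad(|\zeta|\le3).$$
The density of $\tau$ is at least $e^{-Cn}$ on $[0,1/2]$. So by (9) and Step 3,
$$\|B(x',y)\|\lesssim\sum_\ell\|r_\ell\|\le2S\lesssim\|h\|.$$
Also $\mathbb Ee^{an|\tau|}\le2e^{a^2n/2}$. Thus $G$ is holomorphic near $\{|\zeta|\le2\}$, and for each fixed $a\ge0$,
$$\mathbb E\big[e^{an(1+|\tau|)}|G(\zeta)|^2\big]\le e^{C_an}\|h\|^2\qquad(|\zeta|\le2).\tag{12}$$

Apply the two-constants theorem to the upper and lower half-discs of radius $2$, using (11) on the diameter and (12) on the arc. The arc has harmonic measure $\frac2\pi\big|\arg\frac{2+\zeta}{2-\zeta}\big|\le C|\zeta|$ for $|\zeta|\le1$. Hence $\|G(\zeta)\|\le e^{Cn|\zeta|}\|h\|$ on the unit disc.

Now let $|\zeta|\le1/(4Rn)$, so that $\|G(\zeta)\|\le C\|h\|$. The $j$-th factor of $E_{x,y}(\zeta)$ differs from $1$ by at most $2|\zeta\mu_j|$. Therefore $|E_{x,y}(\zeta)|\ge1/2$, and $h(x+\zeta y)$ has no pole in this disc. It also follows that $|W_x(\zeta)|^{-2}\le e^{a(1+|\tau|)}$ for a constant $a$. By Hölder's inequality and (12),
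$$\mathbb E|h(x+\zeta y)|^2\le\big(\mathbb E|G(\zeta)|^2\big)^{1-1/n}\Big(\mathbb E\big[e^{an(1+|\tau|)}|G(\zeta)|^2\big]\Big)^{1/n}\le C\|h\|^2 .$$
Cauchy's formula on $|\zeta|=1/(4Rn)$ gives $\|(\sqrt n\,\partial_i)^kh\|\le Cn^k\|h\|$ for $k\le s$. That is,
$$\|\partial_i^kh\|^2\le Cn^k\|h\|^2\qquad(1\le i\le n,\ 0\le k\le s).\tag{13}$$

**Step 5: summation.** Let $\hat h_{\mathbf m}$, $\mathbf m\in\mathbb N_0^n$, be the orthonormal Hermite coefficients of $h$ in this basis. Convexity gives
$$\Big(1+\sum_im_i\Big)^s\le n^{s-1}\sum_i(1+m_i)^s\le Cn^{s-1}\sum_i\sum_{k\le s}(m_i)_k .$$
Multiply by $\hat h_{\mathbf m}^2$ and sum. By (5) and (13),
$$\|h\|_s^2\le Cn^{s-1}\sum_{i=1}^n\sum_{k\le s}\|\partial_i^kh\|^2\le Cn^{2s}\|h\|^2 .$$
∎

### B.4 Proof of Corollary 2.8

Part 1 is Theorem 2.7 for the residual, which has $2K$ nodes.

For part 2, $h_\xi$ is the limit in $\|\cdot\|_s$ of $t^{-1}[g(\cdot;w^*+t\xi)-g(\cdot;w^*)]$ as $t\to0$. For small $t$ these are networks with $2K$ nodes and weights of norm at most $R+1$. Theorem 2.7 and (1) give $A_0\preceq A_s\preceq CK^{\nu s}A_0$.

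Each summand of $h_\xi$ depends on at most two orthogonal coordinates and has $\|\cdot\|_s$ norm at most $C|\xi_j|$. Thus $\lambda_{\max}(A_s)\le CK$.

For the lower bound, note that for each of the three activations $\sigma'$ is Lipschitz and $\mathbb E\sigma'(tZ)\ge c$ for $0\le t\le R$ and $Z\sim N(0,1)$. Hence $\mathbb E[\sigma'(w_j^{*\top}x)\mid x_1]\ge c$ on an interval $|x_1|\le c'$. For the unit vector $\xi=K^{-1/2}(e_1,\dots,e_1)$, this gives
$$\mathbb E[h_\xi\mid x_1]/x_1\ge c\sqrt K\qquad(0<|x_1|\le c'),$$
so $\operatorname{Var}h_\xi\ge cK$. Therefore $\xi^\top A_0\xi\ge cK$, which completes part 2.

For part 3, the Hessian is $A=A_0+\beta(A_1-A_0)\preceq(1+\beta)A_1$. The Gaussian Poincaré inequality gives $\xi^\top(A_1-A_0)\xi\ge cK$ for the same $\xi$. Thus
$$\lambda_{\min}(A)\le(1+\beta)\lambda_{\min}(A_1),\qquad\lambda_{\max}(A)\ge c(1+\beta)\lambda_{\max}(A_1).$$
∎

### B.5 Proof of Theorem 2.9

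**Step 1: the limit space.** Let $\rho=R/2$ and $f(t)=\sigma(\rho t)$. For the teacher (2),
$$h_\xi=\rho^{-1}\sum_j(\xi_j^\top x)f'(x_1+\epsilon jx_2).$$
Put
$$b_m=\frac{\epsilon^{m-1}}{\rho\,(m-1)!}\sum_{j=1}^kj^{m-1}\xi_j,\qquad u_b=\sum_{m=1}^k(b_m^\top x)\,x_2^{m-1}f^{(m)}(x_1).$$
Inverting the Vandermonde matrix and applying Taylor's theorem gives the two estimates required in Lemma A.1, with $q=k-1$.

To check injectivity, define
$$L_k=\min\Big\{\|f^{(k)}\|,\ \min_{a\in\mathbb R}\|tf^{(k)}-af^{(k-1)}\|\Big\},$$
with norms taken for $t\sim N(0,1)$. If $tf^{(k)}=af^{(k-1)}$, then $f^{(k-1)}$ is smooth and positively homogeneous, hence a monomial or zero. Since $f$ is not a polynomial, $L_k>0$.

As a polynomial in $x_2$, the function $u_b$ has degree at most $k$. Its coefficients of $x_2^k$ and $x_2^{k-1}$ are, with $b_0=0$,
$$b_{k,2}f^{(k)}(x_1)\qquad\text{and}\qquad\sum_{i\ne2}b_{k,i}x_if^{(k)}(x_1)+b_{k-1,2}f^{(k-1)}(x_1).$$
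These are also its coefficients on the monic Hermite polynomials of degrees $k$ and $k-1$ in $x_2$, whose squared norms are $k!$ and $(k-1)!$. The terms with $i\ge3$ are orthogonal to each other and to the rest. Therefore
$$\|u_b\|\ge\sqrt{(k-1)!}\,L_k\,|b_k|.\tag{14}$$
Applying (14) at the last nonzero $b_m$ proves injectivity.

As $\epsilon\to0$, $\lambda_{\max}(A_s)$ tends to $k\max_{|v|=1}\|(v^\top x)\sigma'(\rho x_1)\|_s^2$, and likewise for $A_0$. These maxima are positive and independent of $k$ and of $d\ge2$. Lemma A.1 now gives
$$\lim_{\epsilon\to0}\frac{\kappa(A_0)}{\kappa(A_s)}\ge c\,\frac{\delta_{k,s}^2}{\delta_{k,0}^2}.\tag{15}$$

**Step 2: the bound $K^s$.** The operator $x_2^s\partial_2^s$ preserves the family $\{u_b\}$ and multiplies each coordinate of $b_k$ by $(k)_s$ or $(k-1)_s$. Apply it to a minimizer for $\delta_{k,s}$. By (3),
$$(k-1)_s\,\delta_{k,0}\le(2\sqrt k)^s\delta_{k,s}.$$
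For $k\ge2s$ this gives $\delta_{k,s}^2/\delta_{k,0}^2\ge(k/16)^s$. Take $k=K$ in (15) if $K\ge2s$. Otherwise take $k=1$ and use $\delta_{1,s}\ge\delta_{1,0}$.

**Step 3: comparing different widths.** The operator $x_2\partial_1$ acts by
$$(v^\top x)x_2^{m-1}f^{(m)}\ \longmapsto\ (v^\top x)x_2^mf^{(m+1)}+(v_1e_2^\top x)x_2^{m-1}f^{(m)} .$$
It maps the limit space for width $k$ into that for width $k+1$ and preserves the leading vector. Apply $(x_2\partial_1)^s=x_2^s\partial_1^s$ to a minimizer for $\delta_{k,s}$. By (3),
$$\delta_{k+s,0}\le(2\sqrt{k+s})^s\,\delta_{k,s}.$$

Let $J=\lceil K/s\rceil$ and $N=Js$. Multiply these inequalities over the $J$ widths $k=1,1+s,\dots,1+(J-1)s$, all of which are at most $K$. The product telescopes. Using (14) and $\delta_{1,0}\le C$, we obtain
$$\prod_k\frac{\delta_{k,s}}{\delta_{k,0}}\ge\frac{\delta_{N+1,0}}{\delta_{1,0}\,(2\sqrt{N+1})^N}\ge c^NL_{N+1}.\tag{16}$$

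**Step 4: $L_k\ge c^kk!$ for Tanh.** The partial fraction expansion of Tanh gives $|f^{(m)}(0)|\ge c^mm!$ for odd $m$. Cauchy's estimate gives $|f^{(m)}(t)|\le C^{m+1}m!$ for all $m$ and all complex $|t|\le1/\rho$.

Let $\phi=tf^{(k)}-af^{(k-1)}$, so that $\phi^{(i)}(0)=(i-a)f^{(k-1+i)}(0)$. Exactly two indices $i\in\{0,1,2,3\}$ make $k-1+i$ odd. They differ by $2$, so one of them satisfies $|i-a|\ge(1+|a|)/3$. Hence the function
$$F(\zeta)=\frac{\phi(\zeta/(2\rho))}{(1+|a|)\,k!}$$
satisfies $\max_{|\zeta|\le2}|F|\le C^k$ and, by Cauchy's estimate, $\max_{|\zeta|\le1}|F|\ge c^k$.

Lemma B.1(1) gives $\|F\|_{L^2[0,1]}\ge c^k$ with a smaller $c$. Thus $\|\phi\|\ge c^kk!$, uniformly in $a$. The same argument applies to $f^{(k)}$, using whichever of $k$ and $k+1$ is odd. This proves $L_k\ge c^kk!$.

The product in (16) is therefore at least $(cN)^N$. One of its $J=N/s$ factors is at least $(cN)^s\ge(cK)^s$. For that width, (15) gives a gain of at least $cK^{2s}$. ∎

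Together with Corollary 2.8(2), this proves Theorem 2.5.
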